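# Optimal Generalization Error of Cycle-Space Detectors: Pooling Beats Every Cycle Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-space detectors defend power system state estimation against false data injection by learning a null space from branch flows. Li et al. fit each cycle $c$ of a basis separately. With $T$ samples and noise variance $\sigma^2$, they obtain the first-order generalization error $\sigma^2(1+\frac{|c|-1}{T-|c|})$. We determine the optimal first-order error among all estimators, in the local minimax sense, and attain it with two eigenvector computations that pool all cycles. On every simple biconnected grid other than a ring, the optimum is strictly smaller than their formula on every cycle of every basis. For $m$ branches, $T\ge C_0\kappa\log m$ samples give first-order error at most $\sigma^2(1+2\kappa/T)$ on every cycle, whatever its length. Here $\kappa$ is a network parameter that stays bounded on well-meshed grids. The excess error of the whole null space is then $\sigma^2\frac{m-1}{T}(1+O(\kappa/T))$. The Minimum Cycle Basis can miss this value by a factor proportional to the number of buses.

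## I. Introduction

State estimation is only as reliable as the measurements that feed it. A false data injection attack (FDIA) alters those measurements while keeping the residual of the bad data detector small [4]. A blind attacker must learn the admissible directions from data, and the learning errors leave a trace in the null space of $H^T$, where $H$ is the measurement Jacobian. A defender without accurate line parameters must learn that null space as well. The accuracy of this step determines the residual seen on clean data.

Li, Xiao, Cohen, Elyashar, Weng and Puzis [1] brought the network topology into this task. They choose a cycle basis and fit one null vector to each cycle by total least squares (TLS). Their main theorem gives the first-order expected generalization error $\sigma^2(1+\operatorname{rank}(H)/(T-n))$ for $n$ buses. On a cycle $c$ it becomes

$$E_{\rm gen}(c)=\sigma^2\Big(1+\frac{|c|-1}{T-|c|}\Big),\qquad T>|c|. \tag{1}$$

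From (1) they conclude that the Minimum Cycle Basis (MCB) is the best basis.

Later work keeps this leading term. Li, Cohen and Puzis [2] expand the singular value decomposition (SVD) estimator to all orders in $\sigma$. For a null space of dimension $q$, its leading error is $q\sigma^2(1+\frac{n-1}{T-n})$. In [3], the null space is shown to determine the reactances up to one scale per biconnected component, and separately fitted cycles are rescaled to recover them. That paper takes the MCB fit as the optimum when the topology is known. Non-asymptotic bounds for principal component analysis [5], [6] treat the same loss without topology.

These results compare particular estimators and leave the best achievable error unknown. Cycles that share a branch also share its reactance, so separate fits discard information. We quantify this loss and remove it.

- Theorem 1 gives the exact optimal first-order error at finite $T$. One estimator attains it simultaneously for every cycle and for the whole null space.
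- Theorem 2 evaluates the optimum within a factor $1+5\kappa/T$ once $T\ge C_0\kappa\log m$. The cycle length in (1) is replaced by a number at most $\kappa$, and the count $q(n-1)$ of the SVD is replaced by $m-1$.
- Corollaries 1 and 2 show that the improvement over (1) is strict except on a ring, and that it is unbounded in both excess error and sample size.

The estimator is assembled from known ideas. Unknown reactances act as unknown sensor gains, and its first pass is a normalized form of the blind calibration method of Balzano and Nowak [7]; see also [8]. The normalization follows Taubin [9]. Reweighting to reach a small-noise Cramér–Rao bound is familiar from geometric fitting [10], [11]. Our lower bound is a van Trees argument [12].

The main technical step is to bound the expected inverse of a structured information matrix when $T$ is far below $n$, where the inverse Wishart formula used in [1] does not apply. Related bounds appear in [13] for rank-one summands and in [14] for the lower tail of the smallest eigenvalue.

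Section II fixes the model. Section III presents the estimator and the theorems, Section IV compares them with cycle-basis fits, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

We use the DC model of [1]. The grid is a simple biconnected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge3$ buses, $m$ branches and $q=m-n+1$ independent cycles. In a general grid each cycle lies in one biconnected component, and the estimator is run on each such component.

We write $D_a=\operatorname{diag}(a)$, $\odot$ for the entrywise product, $A^+$ for the pseudoinverse and $\|A\|$ for the operator norm. Let $B\in\mathbb R^{m\times n}$ be the signed incidence matrix and $p\in(0,\infty)^m$ the unknown reactances. The training data are

$$Z=\bar Z+\sigma E,\qquad \bar Z=HX,\qquad H=D_p^{-1}B,$$

where $X\in\mathbb R^{n\times T}$ and $E\in\mathbb R^{m\times T}$ have independent standard normal entries.

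A *circulation* is a vector $\phi$ with $B^T\phi=0$. Let $S\subseteq\mathcal E$ contain a cycle, and let $a\in\mathbb R^m$ have nonzero entries. We denote by $Q_S(a)$ the orthogonal projector onto

$$\{a\odot\phi:\ \phi\text{ is a circulation supported on }S\},$$

and by $q_S$ its rank. Thus $Q_S:=Q_S(p)$ projects onto the null vectors of $H^T$ supported on $S$. We drop the subscript when $S=\mathcal E$. For a cycle $c$ with signed indicator $\zeta_c$, we have $Q_c=\mathbf n_c\mathbf n_c^T$, where $\mathbf n_c=p\odot\zeta_c/\|p\odot\zeta_c\|$.

**Definition 1 (Generalization error).** An estimator for $S$ is an orthogonal projector $\hat Q_S$ of rank $q_S$, with range supported on $S$, that depends measurably on $Z$. For an independent test measurement $z_\star$, its error is

$$E_{\rm gen}(S)=\mathbb E\|\hat Q_Sz_\star\|^2=q_S\sigma^2+\mathbb E\|\hat Q_SH\|_F^2 .$$

The last term is the *excess error*.

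For a cycle this is the error of [1], and for $S=\mathcal E$ it is the aggregate error of [2].

The analysis rests on the matrices $M_S=Q_S\odot HH^T$ and $F_S=Q_S\odot\bar Z\bar Z^T$. They satisfy

$$w^TM_Sw=\|Q_SD_wH\|_F^2,\qquad w^TF_Sw=\|Q_SD_w\bar Z\|_F^2. \tag{2}$$

We have $Mw=0$ exactly when each $w\odot\zeta_c$ is a circulation, that is, when $w$ is constant on each cycle. Any two branches lie on a common cycle, so $\ker M=\mathbb R\mathbf 1$.

**Definition 2 (Admissible sample size).** $T$ is *admissible* if $\ker F=\mathbb R\mathbf 1$ almost surely and $\mathbb E\operatorname{tr}F^+<\infty$.

Admissibility does not depend on $p$, because the seminorms $y\mapsto\|Q(p)D_p^{-1}y\|$ share a kernel and are therefore equivalent. We will see that $T$ is admissible whenever (1) applies to all cycles of some basis.

## III. Pooled Cycle-Space Estimation

### A. Pooled Null Space Extraction

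We fit one reactance vector to all cycles at once. Start from $a=\mathbf 1$ and perform the following pass twice:

$$u\in\arg\min_{\|u\|=1}\frac{\|Q(a)D_uZ\|_F^2}{\|Q(a)D_u\|_F^2},\qquad a\leftarrow a\odot u. \tag{3}$$

Ties are broken measurably, and the update is skipped if $u$ has a zero entry. The *pooled estimator* is $\hat Q_S=Q_S(a)$ for the final $a$.

Each pass computes the lowest generalized eigenvector of the pair $(Q(a)\odot ZZ^T,\ Q(a)\odot I)$. No knowledge of $\sigma$ is needed, and the result does not depend on a cycle basis. On a ring, (3) is the TLS fit of [1]. Training is centralized, but each cycle detector still reads only its own branches at test time.

Define

$$g=\operatorname{diag}(QE\bar Z^T)\in\mathbb R^m,\qquad \gamma=\min\{1,\|TF^+\|^{-1}\},\qquad \nu=\frac{\|XE^T\|}{T}+\Big\|\frac{EE^T}{T}-I\Big\|,$$

and put $\Upsilon=\nu(1+\nu)(1+\|X\|^2/T)\gamma^{-3}$.

**Proposition 1 (First-Order Pooled Solution).** *Suppose $\ker F=\mathbb R\mathbf 1$ and $\sigma\le1$. With $C$ depending only on $\mathcal G$ and $p$,*

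$$\|\hat Q_SH\|_F\le C\sigma\|E\|/\sqrt{T\gamma}, \tag{4}$$

$$\|\hat Q_SH+\sigma Q_SD_{F^+g}H\|_F\le C\sigma^2\Upsilon. \tag{5}$$

The proof is in Appendix A.

### B. Optimal Generalization Error

**Theorem 1 (Optimal First-Order Finite-Sample Error).** *Let $T$ be admissible, and put $\rho_T(S)=\mathbb E\operatorname{tr}(M_SF^+)$.*

*(a) For every $S$, as $\sigma\to0$, the pooled estimator satisfies*

$$\boxed{E_{\rm gen}(S)=\sigma^2\big(q_S+\rho_T(S)\big)+o(\sigma^2).} \tag{6}$$

*(b) For every neighborhood $\mathcal U$ of $p$ and every estimator, which may depend on $\mathcal G$, $\mathcal U$ and $\sigma$,*

$$\liminf_{\sigma\to0}\ \sup_{p'\in\mathcal U}\ \sigma^{-2}E_{\rm gen}(S;p')\ \ge\ q_S+\rho_T(S).$$

Here $E_{\rm gen}(S;p')$ is the error when the true reactances are $p'$. The proof is in Appendix B.

### C. Closed-Form Bounds

To evaluate $\rho_T$ for small $T$, we need a substitute for the inverse Wishart mean.

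**Proposition 2 (Inverse Moments).** *There is an absolute constant $C_0\ge5$ with the following property. Let $d\ge2$ and $\kappa\ge1$, and let $V_1,\dots,V_n\in\mathbb R^{m\times d}$ satisfy*

$$\sum_iV_i^TV_i=I,\qquad \sum_iV_iV_i^T\preceq\kappa I.$$

*Put $Y_t=\sum_iX_{it}V_i$ and $W=\frac1T\sum_tY_t^TY_t$. If $T\ge C_0\kappa\log d$, then $W$ is almost surely invertible, and*

$$\mathbb EW^{-1}\preceq(1+5\kappa/T)I,\qquad \mathbb E\|W^{-1}\|^{12}\le2^{12}+1.$$

The proof is in Appendix C. For the grid, set

$$d_S=\operatorname{tr}(M_SM^+),\qquad \kappa=\|Q(HH^T\odot M^+)Q\|.$$

Since $d_S=\operatorname{tr}\big(Q_S(HH^T\odot M^+)\big)$ and $Q_S=QQ_SQ$, we have

$$d_{\mathcal E}=m-1,\qquad d_S\le\kappa q_S,\qquad \kappa\ge(m-1)/q\ge1.$$

**Theorem 2 (Size of the Optimal Error).**

1. *For every admissible $T$, $\rho_T(S)\ge d_S/T$.*
2. *Every $T>n$ is admissible, and $\rho_T(S)\le d_S/(T-n)$.*
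3. *Every $T\ge C_0\kappa\log m$ is admissible, and $\rho_T(S)\le(1+5\kappa/T)\,d_S/T$. In this range the remainder in (6) is at most $C\sigma^3/T$ in absolute value for all $\sigma\le1$, with $C$ depending only on $\mathcal G$ and $p$.*
4. *Let $\mathcal C$ be a family of cycles of length at most $\ell$ that uses each branch at most $\mu$ times, and suppose $M\preceq\beta\sum_{c\in\mathcal C}M_c$. Then every $T>\ell$ is admissible, and $\rho_T(S)\le\mu\beta\,d_S/(T-\ell)$.*

In particular, for $T\ge C_0\kappa\log m$ and every cycle $c$,

$$\boxed{\rho_T(c)\le\frac{2\kappa}{T},\qquad \frac{m-1}{T}\le\rho_T(\mathcal E)\le\frac{m-1}{T}\Big(1+\frac{5\kappa}{T}\Big).} \tag{7}$$

The parameter $\kappa$ is small when power can easily bypass each bus.

**Proposition 3 (Bypass Bound).** *Let $\Delta$ be the maximum degree and $\alpha=p_{\max}/p_{\min}$. Suppose that any two neighbors of any bus $v$ have effective resistance at most $R$ in $\mathcal G-v$, computed with unit resistances. Then $\kappa\le2+\alpha^2\Delta R/2$.*

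Effective resistance is at most graph distance. Hence every rectangular lattice has $\kappa\le2+8\alpha^2$, regardless of its size. Theorem 2 and Proposition 3 are proved in Appendix D.

## IV. Comparison with Cycle-Basis Estimators

On a ring, $\rho_T=(n-1)/(T-n)$. There Theorem 1 proves (1) up to $o(\sigma^2)$ and shows that it is optimal. Rings are the only such grids.

**Corollary 1 (Strict Improvement over Every Basis).** *Let $\mathcal C$ be any cycle basis, and let $T>\max_{c\in\mathcal C}|c|$. Then $T$ is admissible. If $\mathcal G$ is not a ring, then for all reactances and every $c\in\mathcal C$,*

$$\rho_T(c)<\frac{|c|-1}{T-|c|}.$$

The proof is in Appendix E. The next result shows how large the gap can be.

**Corollary 2 (Unbounded Gaps).** *Let all reactances equal one.*

1. *On the prism $C_{n/2}\times K_2$, every cycle has $\rho_T(c)\le64/(T-4)$ for all $T\ge5$. Every basis contains a cycle for which (1) requires $T>n/2$.*
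2. *There are arbitrarily large 6-regular grids on which every cycle has $\rho_T(c)\le28/T$ for $T\ge14C_0\log m$, while the fraction in (1) is at least $(\frac23\log_5n-1)/T$.*
3. *On the planar cylinder $C_5\times P_{2k+1}$, with $n=10k+5$ and $T\ge10C_0\log m$, we have $\rho_T(\mathcal E)\le4n/T$. The projector $\hat Q^{\rm mcb}$ onto the span of the TLS vectors of any MCB satisfies*

$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\|\hat Q^{\rm mcb}H\|_F^2\ge\frac{3k(k-1)}{T-4}.$$

The proof is in Appendix F. Thus the excess error of the MCB can be too large by a factor of order $\log n$ under the criterion of [1], and by a factor of order $n$ for the whole null space.

## V. Conclusion and Future Work

We determined the optimal first-order generalization error of null space estimation with known topology, and attained it by pooling the cycles. The penalty on long cycles in (1) comes from fitting them separately. On well-meshed grids it disappears, and logarithmically many samples suffice.

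As in [1], the analysis assumes the DC model with isotropic Gaussian states and small noise. The remainder constant in Theorem 2 is uniform in $T$ but depends on the network, and we have not optimized $C_0$. A remainder that is uniform over networks, an AC version, and an experimental study of detection rates are left for future work.

## Appendix

### A. First-Order Pooled Solution

*Proof of Proposition 1.* Constants here depend only on $\mathcal G$ and $p$. Rescaling the input of a pass only rescales its output. Consider inputs in the compact set

$$\mathcal A=\{\mathbf 1\}\cup\{p\odot(\mathbf 1+w):\|w\|\le1/2\}.$$

For $a\in\mathcal A$, put $\Theta=D_pD_a^{-1}Q(a)D_a^{-1}D_p$. This matrix has the same range as $Q$, is smooth in $a$, and equals $Q$ at $a=p$. Hence $\Theta\bar Z=0$ and $C^{-1}Q\preceq\Theta\preceq CQ$.

Put $G=\Theta\odot\bar Z\bar Z^T/T$ and $\Omega=\Theta\odot I$. Every branch lies on a cycle, so $Q$ has positive diagonal. By the Schur product theorem,

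$$G\mathbf 1=0,\qquad v^TGv\ge C^{-1}\gamma\operatorname{dist}(v,\mathbb R\mathbf 1)^2,\qquad C^{-1}I\preceq\Omega\preceq CI. \tag{A.1}$$

Write the output $a\odot u$ as $p\odot v$. Then $v$ minimizes $\|\Theta^{1/2}D_vZ\|_F/\|\Theta^{1/2}D_v\|_F$.

If the final vector is proportional to $p\odot(\mathbf 1+w)$ with $\|w\|\le1/2$, then $\hat Q_S$ annihilates $D_{\mathbf 1+w}^{-1}H$. Therefore

$$\hat Q_SH=\hat Q_S(I-D_{\mathbf 1+w}^{-1})H=Q_SD_wH+O(\|w\|^2). \tag{A.2}$$

*Step 1: proof of (4).* Put $\delta=\sigma\|E\|/\sqrt{T\gamma}$. The ratio being minimized is at most $\sigma\|E\|$ at $v=\mathbf 1$. By the triangle inequality, a unit minimizer satisfies

$$\|\Theta^{1/2}D_v\bar Z\|_F\le2\sigma\|E\|\,\|\Theta^{1/2}D_v\|_F .$$

By (A.1), $\operatorname{dist}(v,\mathbb R\mathbf 1)\le C\delta$. If $\delta$ is below a small constant, then $v$ is proportional to $\mathbf 1+w$ with $\|w\|\le C\delta\le1/2$. The first output then lies in $\mathcal A$ up to scale, so the same bound holds for the second pass, and (A.2) gives (4). For larger $\delta$, (4) follows from $\|\hat Q_SH\|_F\le\|H\|_F$.

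*Step 2: the equation for one pass.* Put $\epsilon=\sigma\nu/\gamma$. The left side of (5) is at most $C(1+\epsilon)$, and $\epsilon^2\le\sigma^2\Upsilon$. We may therefore assume that $\epsilon$ is below a small constant.

The vector $v$ also minimizes $v^T(G+N)v/v^T\Omega v$, where

$$N=\Theta\odot\Big[\frac{\sigma}{T}(\bar ZE^T+E\bar Z^T)+\sigma^2\Big(\frac{EE^T}{T}-I\Big)\Big],\qquad \|N\|\le C\sigma\nu .$$

Comparison with $\mathbf 1$ gives $v^TGv\le C\sigma\nu$ for a unit minimizer, so $\operatorname{dist}(v,\mathbb R\mathbf 1)^2\le C\epsilon$. In both passes we may thus rescale to $v=\mathbf 1+w$ with $w\perp\mathbf 1$ and $\|w\|\le1/2$.

Since $\Theta\bar Z=0$,

$$N\mathbf 1=\frac\sigma T\operatorname{diag}(\Theta E\bar Z^T)+O(\sigma^2\nu),\qquad \mathbf 1^TN\mathbf 1=O(\sigma^2\nu).$$

Multiply the eigenvalue equation $(G+N)v=\lambda\Omega v$ by $\mathbf 1^T$. As $\mathbf 1^T\Omega v\ge\frac12\operatorname{tr}\Omega$, this gives $|\lambda|\le C(\sigma^2\nu+\sigma\nu\|w\|)$. Substituting back,

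$$Gw=-\frac\sigma T\operatorname{diag}(\Theta E\bar Z^T)+O(\sigma^2\nu+\sigma\nu\|w\|). \tag{A.3}$$

The right side is $O(\sigma\nu)$, so $\|w\|\le C\epsilon$ in both passes.

*Step 3: the second pass.* The bound for the first pass shows that the second has $\|\Theta-Q\|\le C\epsilon$. Replacing $\Theta$ by $Q$ on both sides of (A.3) gives

$$\frac FTw=-\frac\sigma Tg+O\big(\sigma^2\nu+\sigma\nu\epsilon+\epsilon^2\|X\|^2/T\big).$$

Multiplication by $TF^+$ yields $w=-\sigma F^+g+O(\sigma^2\Upsilon)$. Together with (A.2), this proves (5). ∎

### B. Optimal Generalization Error

*Proof of Theorem 1(a).* We have $w^Tg=\langle E,QD_w\bar Z\rangle$ in the Frobenius inner product. By (2), $g$ has law $\mathcal N(0,F)$ given $X$. Hence

$$\mathbb E\|Q_SD_{F^+g}H\|_F^2=\mathbb E\operatorname{tr}(M_SF^+)=\rho_T(S). \tag{A.4}$$

By (5), $\sigma^{-1}\hat Q_SH\to-Q_SD_{F^+g}H$ almost surely. By (4), its squared norm is at most $C\|E\|^2/(T\gamma)$. This is integrable, because $E$ is independent of $X$ and $T$ is admissible. Dominated convergence gives (6). ∎

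*Proof of Theorem 1(b).* Put $\theta=-\log p'$ entrywise, so that $H=D_{e^\theta}B$. Give $\theta$ a smooth prior density whose compact support corresponds to a subset of $\mathcal U$. Let $\omega=(\theta,X)$, and let $f(\omega,Z)$ be the joint density. Expectations in this proof include the prior, and $H,Q_S,M_S,F$ are evaluated at $\omega$.

The open set on which the prior is positive and $\operatorname{rank}F=m-1$ has probability one. Let $\chi(\omega)\in[0,1]$ be smooth and compactly supported in this set. Let $w_1,\dots,w_m$ be the columns of $(F^+)^{1/2}$, which are smooth there. Define vector fields $\tau_j$ and matrices $U_j$ by

$$\tau_j=(w_j,\,-H^+D_{w_j}HX),\qquad U_j=Q_SD_{w_j}H .$$

Along $\tau_j$, the derivative of $H$ is $D_{w_j}H$ and that of $HX$ is $QD_{w_j}\bar Z$. Also $\sum_j\|U_j\|_F^2=\operatorname{tr}(M_SF^+)=:r(\omega)$.

Apply the divergence to each entry of $U_j$ and set

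$$\Xi=-\frac1f\sum_j\operatorname{div}_\omega(f\chi U_j\tau_j)=-\frac\chi\sigma\sum_j\langle E,QD_{w_j}\bar Z\rangle U_j+\Xi_0(\omega).$$

Here $\Xi_0$ is bounded and does not depend on $\sigma$. Given $\omega$, the coefficients $\langle E,QD_{w_j}\bar Z\rangle$ are centered with covariance $(F^+)^{1/2}F(F^+)^{1/2}\preceq I$. Therefore

$$\sigma^2\,\mathbb E\|\Xi\|_F^2\le\mathbb E[\chi^2r]+O(\sigma^2). \tag{A.5}$$

The estimator depends on $Z$ only. Integration by parts in $\omega$ gives

$$\mathbb E\langle\hat Q_SH,\Xi\rangle=\mathbb E\Big[\chi\sum_j\langle\hat Q_SD_{w_j}H,U_j\rangle\Big]. \tag{A.6}$$

It suffices to consider sequences $\sigma\to0$ along which $\sigma^{-2}\mathbb E\|\hat Q_SH\|_F^2$ is bounded. Let $I_S$ be the coordinate projector onto $S$ and $H_S=I_SH$. Then $I_S-Q_S=H_SH_S^+$. The two projectors have equal rank, so

$$\|\hat Q_S-Q_S\|_F^2=2\|\hat Q_S(I_S-Q_S)\|_F^2\le2\|H_S^+\|^2\|\hat Q_SH\|_F^2 .$$

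Thus $\mathbb E\|\hat Q_S-Q_S\|_F^2\to0$, and (A.6) tends to $\mathbb E[\chi r]$. Now take expectations in

$$\sigma^{-2}\|\hat Q_SH\|_F^2\ge2\langle\hat Q_SH,\Xi\rangle-\sigma^2\|\Xi\|_F^2 .$$

By (A.5), the lower limit of the left side is at least $\mathbb E[(2\chi-\chi^2)r]\ge\mathbb E[\chi r]$. Letting $\chi\uparrow1$ gives the prior mean of $\rho_T(S)$.

By Fatou's lemma, $\rho_T(S)$ is lower semicontinuous in the reactances. The supremum over $\mathcal U$ dominates every prior mean, so shrinking the support of the prior to $p$ completes the proof. ∎

### C. Inverse Moments

We use the Carbery–Wright inequality [15, Theorem 8, with $q=1$]. There is an absolute constant $C$ such that, for every polynomial $P$ of degree at most $D$ in independent standard normal variables and every $s>0$,

$$\mathbb E\big[|P|^{1/D}\big]\cdot\mathbb P\big(|P|^{1/D}\le s\big)\le Cs. \tag{A.7}$$

*Proof of Proposition 2.* All constants here are absolute. We first show that $W\succeq I/2$ with high probability. To control the remaining event, we build a left inverse by repeatedly halving the unresolved subspace.

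*Step 1: variance and lower tail.* Put $A=Y_1^TY_1$ and $N_{ij}=V_i^TV_j$. Then $\mathbb EA=I$, and the Gaussian fourth-moment formula gives

$$\mathbb E(A-I)^2=\sum_{i,j}N_{ij}N_{ji}+\sum_{i,j}N_{ij}N_{ij}.$$

The first sum equals $\sum_iV_i^T(\sum_jV_jV_j^T)V_i\preceq\kappa I$. By Cauchy–Schwarz, the quadratic form of the second is at most that of the first. Hence

$$\mathbb E(A-I)^2\preceq2\kappa I. \tag{A.8}$$

For $s>0$ this gives $\mathbb Ee^{-sA}\preceq(1-s+3\kappa s^2/2)I$. Iterating the Golden–Thompson inequality as in [16] gives $\mathbb E\operatorname{tr}e^{-sTW}\le d\,\|\mathbb Ee^{-sA}\|^T$. With $s=1/(6\kappa)$, Markov's inequality shows that the event $\mathcal B=\{\lambda_{\min}(W)<1/2\}$ satisfies

$$\mathbb P(\mathcal B)\le d\,e^{-T/(24\kappa)}. \tag{A.9}$$

*Step 2: one block resolves half of a subspace.* A *block* $Y$ is the vertical stack of $b\ge64\kappa$ of the matrices $Y_t$, divided by $\sqrt b$. Fix a subspace of dimension $k\ge1$. Let $A$ now denote the compression of $Y^TY$ to it, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Put $h=\lceil k/2\rceil$ and $\eta=\min\{1,\lambda_h\}^{1/2}$. We claim that

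$$\mathbb E\,\eta^{-1/10}\le C. \tag{A.10}$$

By (A.8), $\mathbb E\operatorname{tr}(A-I)^2\le k/32$. The expected number of eigenvalues below $1/2$ is therefore at most $k/8$. With $j=\lceil3k/4\rceil$, Markov's inequality gives $\mathbb P(\lambda_j\ge1/2)\ge1/2$.

Let $P$ be the $j$th elementary symmetric function of the eigenvalues. It is a sum of principal minors of $A$, hence a polynomial of degree $2j$ in $X$. The variable $\xi=P^{1/(2j)}$ has mean at least $2^{-3/2}$. By (A.7), $\mathbb P(\xi\le s)\le Cs$.

Put $\tau=1+\operatorname{tr}A/k$, so that $\mathbb E\tau=2$. The arithmetic–geometric mean inequality gives $\prod_{i<h}\lambda_i\le\det(I+A)\le\tau^k$. Thus

$$\xi^{2j}\le2^k\lambda_1\cdots\lambda_j\le(2\tau)^k\lambda_h^{\,j-h+1}.$$

Since $j\le k$ and $j-h+1\ge k/4$, it follows that $\eta^{-1}\le4\tau^2\min\{1,\xi\}^{-4}$. Both $\mathbb E\tau^{2/5}$ and $\mathbb E\min\{1,\xi\}^{-4/5}$ are bounded, so Cauchy–Schwarz proves (A.10).

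*Step 3: a left inverse.* Take $r=\lfloor\log_2d\rfloor+1$ independent blocks, and let $\mathbf Y_i$ stack the first $i$. We construct $L_i$, depending only on $\mathbf Y_i$, such that $R_i=I-L_i\mathbf Y_i$ has rank at most $d/2^i$. Start with $L_0$ empty and $R_0=I$.

Apply Step 2, conditionally on $\mathbf Y_i$, to the next block $Y$ and the range of $R_i$. Let $\Pi$ project onto the span of the top $h$ eigenvectors, chosen measurably, and put $\Gamma=(Y\Pi)^+$. Then $\Gamma Y\Pi=\Pi$ and $\|\Gamma\|\le1/\eta$. If $R_i=0$, take $\Gamma=0$ and $\eta=1$. Define

$$L_{i+1}=\big[(I-\Gamma Y)L_i,\ \Gamma\big],\qquad\text{so that}\qquad R_{i+1}=(I-\Gamma Y)R_i .$$

The factor $I-\Gamma Y$ annihilates the range of $\Pi$, so the rank is at least halved.

The numbers $a_i=\sqrt d+\|L_i\|_F$ satisfy $a_{i+1}\le\eta^{-1}(2a_i+\|YL_i\|_F)$. Moreover, $\mathbb E[\|YL_i\|_F^2\mid\mathbf Y_i]=\|L_i\|_F^2$. By (A.10) and the Cauchy–Schwarz and Jensen inequalities,

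$$\mathbb E[a_{i+1}^{1/20}\mid\mathbf Y_i]\le Ca_i^{1/20}.$$

Hence $\mathbb Ea_r^{1/20}\le C^rd^{1/40}\le d^{C'}$. Finally $R_r=0$, so $L_r\mathbf Y_r=I$ and $\mathbf Y_r^T\mathbf Y_r\succeq a_r^{-2}I$.

*Step 4: higher moments.* Form 1000 disjoint groups of $r$ blocks, with $b=\lfloor T/(1000r)\rfloor$. For large $C_0$ we have $b\ge64\kappa$. Each group gives $W\succeq(b/T)\mathbf Y_r^T\mathbf Y_r$, and therefore $\|W^{-1}\|\le2000\,r\,a_r^2$. The groups are independent, so

$$\mathbb P(\|W^{-1}\|>s)\le(d^Cs^{-1/40})^{1000}=d^{C'}s^{-25}.$$

Thus $\mathbb E\|W^{-1}\|^{24}\le d^{C}$ for a new constant $C$. By (A.9) and Cauchy–Schwarz, for large $C_0$,

$$\mathbb E\big[\|W^{-1}\|^{12}\,1_{\mathcal B}\big]\le d^{C}e^{-T/(48\kappa)}\le\kappa/T\le1. \tag{A.11}$$

This proves the twelfth-moment bound. The identity $1/\lambda=2-\lambda+(1-\lambda)^2/\lambda$ gives

$$W^{-1}\preceq2I-W+2(W-I)^2+\|W^{-1}\|\,1_{\mathcal B}\,I .$$

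Taking expectations and using (A.8) and (A.11) yields $\mathbb EW^{-1}\preceq(1+4\kappa/T+\kappa/T)I$. ∎

### D. Closed-Form Bounds

Choose $J\in\mathbb R^{m\times(m-1)}$ with $JJ^T=M^+$, so that $J^TMJ=I$. Let $h_v$ be the column of $H$ at bus $v$, and put $V_v=QD_{h_v}J$. Then

$$\sum_vV_v^TV_v=I,\qquad \sum_vV_vV_v^T=Q(HH^T\odot M^+)Q. \tag{A.12}$$

The matrix $W$ of Proposition 2 equals $J^TFJ/T$. When it is invertible, $F^+=JW^{-1}J^T/T$.

*Proof of Theorem 2.* For part 1, take expectations in $W^{-1}\succeq2I-W$. This gives $\mathbb EF^+\succeq M^+/T$.

For part 3, Proposition 2 gives admissibility and $\mathbb EF^+\preceq(1+5\kappa/T)M^+/T$. It also gives $\mathbb E\gamma^{-12}\le C$. The matrices defining $\nu$ are averages of $T$ independent centered terms with all moments finite. Hence $\mathbb E\nu^k\le C_kT^{-k/2}$, and the moments of $\|X\|^2/T$ are bounded in $T$. By Hölder's inequality, $\mathbb E\Upsilon^2\le C/T$. Now (5) and (A.4) give

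$$\Big|\big(\mathbb E\|\hat Q_SH\|_F^2\big)^{1/2}-\sigma\rho_T(S)^{1/2}\Big|\le C\sigma^2/\sqrt T .$$

Since $\rho_T(S)\le2d_S/T$, the remainder bound follows.

Parts 2 and 4 use two standard facts. First, a standard $k\times k$ Wishart matrix with $T$ degrees of freedom is almost surely invertible for $T\ge k$, and its inverse has mean $I/(T-k-1)$ for $T>k+1$. Second, for any matrix $N$ and any $A\succ0$,

$$(NAN^T)^+\preceq(N^+)^TA^{-1}N^+. \tag{A.13}$$

The thin SVD of $N$ reduces (A.13) to the Schur complement inequality $(O^TAO)^{-1}\preceq O^TA^{-1}O$, valid when $O^TO=I$.

For part 2, write $H=\tilde HO^T$, where $O$ has $n-1$ orthonormal columns and $\tilde H$ has columns $\tilde h_i$. Put $\mathcal W=O^TXX^TO$ and $N=[D_{\tilde h_1}Q,\dots,D_{\tilde h_{n-1}}Q]$. Then $F=N(\mathcal W\otimes I)N^T$ and $M=NN^T$. Hence $\ker F=\ker M$ almost surely, and (A.13) gives $\mathbb EF^+\preceq M^+/(T-n)$.

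For part 4, put $N_c=D_{\mathbf n_c}H$. This is a multiple of $D_{\zeta_c}B$ and has rank $|c|-1$. We have $M_c=N_cN_c^T$ and $F_c=N_cXX^TN_c^T$. Factoring $N_c=\tilde N_cO_c^T$ as above gives

$$M_c=\tilde N_c\tilde N_c^T,\qquad F_c=\tilde N_c\mathcal W_c\tilde N_c^T, \tag{A.14}$$

where $\tilde N_c$ has full column rank and $\mathcal W_c$ is Wishart of order $|c|-1$.

By Cauchy–Schwarz, $\sum_c(\mathbf n_c^Ty)^2\le\mu\|y\|^2$. Each $\mathbf n_c$ lies in the range of $Q$, so $\sum_cQ_c\preceq\mu Q$ and therefore $\sum_cF_c\preceq\mu F$. For $T\ge\ell-1$ we have $\ker\sum_cF_c=\ker\sum_cM_c=\mathbb R\mathbf 1$ almost surely, and thus $\ker F=\mathbb R\mathbf 1$.

Apply (A.13) with $N=[\tilde N_c]_{c\in\mathcal C}$ and the block diagonal matrix formed by the $\mathcal W_c$. For $T>\ell$ this gives

$$\mathbb EF^+\preceq\frac{\mu}{T-\ell}\Big(\sum_cM_c\Big)^+\preceq\frac{\mu\beta}{T-\ell}M^+ .$$

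In each part, taking the trace against $M_S$ gives the stated bound. ∎

*Proof of Proposition 3.* Let $f=p\odot\phi$ be a unit vector in the range of $Q$. Write $f_v$ and $\phi_v$ for the restrictions to the branches at $v$.

The flow $\phi_v$ carries $\|\phi_v\|_1/2$ units through $v$, from some of its neighbors to others. Return these units through $\mathcal G-v$ along electrical flows. A unit electrical flow between two neighbors has norm at most $\sqrt R$. The return flow therefore has norm at most $\sqrt R\|\phi_v\|_1/2\le\sqrt{\Delta R}\,\|\phi_v\|/2$.

Adding it to $\phi_v$ and multiplying entrywise by $p$ gives a null vector $f'$. It agrees with $f$ on the branches at $v$, and

$$\|f'\|^2\le(1+\alpha^2\Delta R/4)\|f_v\|^2.$$

We have $V_v^Tf=J^T(h_v\odot f)=V_v^Tf'$, and $\|V_v\|\le1$ by (A.12). Since $\sum_v\|f_v\|^2=2$, it follows that $\sum_v\|V_v^Tf\|^2\le2+\alpha^2\Delta R/2$. By (A.12), $\kappa$ is the maximum of the left side over $f$. ∎

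### E. Strict Improvement

*Proof of Corollary 1.* The vectors $\mathbf n_c$, $c\in\mathcal C$, span the range of $Q$. Hence $\ker\sum_cM_c=\ker M$, and Theorem 2(4) applies for some $\beta$. So $T$ is admissible.

Fix $c\in\mathcal C$. By (A.14),

$$\mathbb E\operatorname{tr}(M_cF_c^+)=\mathbb E\operatorname{tr}\mathcal W_c^{-1}=\frac{|c|-1}{T-|c|}.$$

Let $y$ be a column of $N_c$, and put $w=F^+y$. Almost surely $y$ lies in the range of $F_c$. Since $F\succeq F_c$,

$$y^TF^+y=2y^Tw-w^TFw\le2y^Tw-w^TF_cw\le y^TF_c^+y .$$

Summing over the columns and taking expectations gives the weak inequality.

Suppose that equality holds. Then almost surely each such $w$ lies in

$$\mathcal K_T=\ker(F-F_c)=\{w:(Q-Q_c)D_wHX=0\}.$$

These vectors span a subspace of $\mathbf 1^\perp$ of dimension $|c|-1$. Also $\mathbf 1\in\mathcal K_T$, so $\dim\mathcal K_T\ge|c|$.

Let $\mathcal K_{T-1}\supseteq\mathcal K_T$ be the same space for the first $T-1$ samples. By the proof of Theorem 2(4), these samples already give $\ker F=\mathbb R\mathbf 1$. If $w\in\mathcal K_{T-1}$ vanishes on $c$, then $Q_cD_w=0$, so $w$ lies in this kernel and must be zero. Restriction to $c$ is therefore injective on $\mathcal K_{T-1}$. By counting dimensions, $\mathcal K_{T-1}=\mathcal K_T$, and restriction maps this space onto $\mathbb R^c$.

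The last state vector has a density and is independent of $\mathcal K_{T-1}$. Consequently, almost surely, $(Q-Q_c)D_wH=0$ for all $w\in\mathcal K_{T-1}$.

As $\mathcal G$ is biconnected and not a ring, some path joins two distinct buses of $c$ and is otherwise disjoint from $c$. Its ends split $c$ into two arcs. The circulations on the union of $c$ and this path form a two-dimensional space, so there is a nonzero one, $\phi$, with $p\odot\phi\perp\mathbf n_c$. It is nonzero on both arcs. Indeed, if it vanished on one, orthogonality would make it vanish on the other, and then on the path.

For $w\in\mathcal K_{T-1}$ we now have $(p\odot\phi)^TD_wH=0$. Thus $w\odot\phi$ is a circulation, and $w$ is constant on each arc. Since $|c|\ge3$, this contradicts surjectivity onto $\mathbb R^c$. ∎

### F. Unbounded Gaps

*Proof of Corollary 2(1).* Proposition 3 with $\Delta=3$ and $R=4$ gives $\kappa\le8$. Let $\mathcal C$ consist of the squares between consecutive rungs, so that $\ell=4$ and $\mu=2$. At a bus $v$ with rung $e$ and ring branches $e',e''$, the identity $Qh_v=0$ gives

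$$\|QD_wh_v\|^2=\|QD_{w-w_e\mathbf 1}h_v\|^2\le(w_{e'}-w_e)^2+(w_{e''}-w_e)^2 .$$

For a square $c$, $4w^TM_cw$ is the sum of these squared differences over its four corners. Hence $M\preceq4\sum_cM_c$, and Theorem 2(4) gives the bound.

Every basis contains a cycle with nonzero winding number around the prism. Such a cycle has length at least $n/2$. ∎

*Proof of Corollary 2(2).* By [17], there are arbitrarily large 6-regular graphs with girth at least $\frac23\log_5n$ and second smallest Laplacian eigenvalue at least $6-2\sqrt5$. Deleting a vertex lowers this eigenvalue by at most one [18].

These graphs are therefore biconnected, and effective resistances in $\mathcal G-v$ are at most $2/(5-2\sqrt5)<4$. Proposition 3 gives $\kappa\le14$. The claims follow from (7) and the girth bound. ∎

*Proof of Corollary 2(3).* Here $m=20k+5$, and Proposition 3 with $\Delta=R=4$ gives $\kappa\le10$. The bound on $\rho_T(\mathcal E)$ follows from (7).

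The cylinder has no triangles. Its 4-cycles are the $10k=q-1$ squares, which are independent, and its 5-cycles are the rings. An MCB thus consists of all squares and one ring $c_0$. At least $k$ rings lie on one side of $c_0$.

For a basis cycle $c$, apply Proposition 1 to the ring $c$ alone, and choose the sign of its TLS vector so that $\hat{\mathbf n}_c\to\mathbf n_c$. In that case $g=N_cXE^T\mathbf n_c$, and almost surely

$$H^T\hat{\mathbf n}_c=-\sigma\Gamma_cE^T\mathbf n_c+o(\sigma),\qquad \Gamma_c=N_c^TF_c^+N_cX .$$

By (A.14), $\mathbb E\,\Gamma_c\Gamma_c^T=O_cO_c^T/(T-|c|)$. The matrix $O_cO_c^T$ projects onto the zero-sum vectors on the buses of $c$. For a corner $v$ of a square, row $v$ of $\Gamma_c$ therefore has expected squared norm $3/(4(T-4))$.

For $1\le i\le k$, let $\hat f_i$ be the sum of $\sqrt{|c|}\,\hat{\mathbf n}_c$ over $c_0$ and all squares between $c_0$ and the $i$th ring, oriented so that shared branches cancel. Then $\hat f_i$ lies in the estimated span and tends to the signed indicator of the $i$th ring. These indicators are orthogonal and have squared norm 5. Hence

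$$\|\hat Q^{\rm mcb}H\|_F^2\ge\big(\tfrac15-o(1)\big)\sum_{i=1}^k\|H^T\hat f_i\|^2 .$$

Each of the $5(i-1)$ buses $v$ strictly between the two rings lies on four of these squares, and

$$\sigma^{-1}(H^T\hat f_i)_v\to-\sum_{c\ni v}(\Gamma_cE^T\zeta_c)_v .$$

The Gram matrix of the four vectors $\zeta_c$ has diagonal 4, and each row has exactly two other nonzero entries, both $\pm1$. It is therefore at least $2I$. Given $X$, the limit has variance at least twice the sum of the squared norms of the four rows. Its second moment is thus at least $6/(T-4)$. Fatou's lemma gives

$$\liminf_{\sigma\to0}\sigma^{-2}\mathbb E\|\hat Q^{\rm mcb}H\|_F^2\ge\frac15\sum_{i=1}^k5(i-1)\frac6{T-4}=\frac{3k(k-1)}{T-4}.\qquad∎$$
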